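\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\hx}{\hat x}

\begin{document}
\title{On the Intractability of Predicting Sexual Evolution with Two Genes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textit{``Throw up a handful of feathers, and all must fall to the ground according to definite laws; but how simple is this problem compared to the action and reaction of the innumerable plants and animals\ldots''}
\flushright ---Charles Darwin, 1859
\end{quote}

\begin{abstract}
Sexual evolution of two genes is closely related to the multiplicative weights update algorithm (MWUA) in an identical interest game. Meir and Parkes observed that the resulting regret bounds do not say which equilibrium is reached, and asked what evolution maximizes. We prove that no efficiently computable criterion identifies this equilibrium.

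Given an explicit $n\times n$ fitness matrix and a uniform initial population, it is EXPTIME-hard to decide whether the fittest genotype takes over. This holds for every positive recombination rate, under weak selection, and under the promise that the population converges to one of two given strict equilibria. It follows, without any complexity assumption, that no polynomial-time algorithm predicts the outcome. The same is true of MWUA in two-player identical interest games, and of the classical one-locus diploid selection equation. Without recombination the problem is trivial.
\end{abstract}

\section{Introduction}

An infinite asexual population that contains all genotypes converges to the fittest one. A sexual population need not, since recombination breaks up good combinations of alleles. It is natural to look for another quantity that sex does optimize. Livnat et al.~\cite{LPDF} proposed \emph{mixability}, the ability of an allele to do well with many partners. Chastain et al.~\cite{CLPV} viewed the genes as players who use MWUA in an identical interest game, and derived a maximization principle from this view.

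Meir and Parkes~\cite{MP} extended the correspondence to correlated populations. They also pointed out that low regret holds at every equilibrium, and so cannot distinguish among equilibria. In their simulations the population converges to a single genotype, which is usually not the fittest. Which genotype is it?

One might expect this question to be easy. There are only $n^2$ candidates, and all their fitness values appear in the input. The pure equilibria can be listed by scanning the matrix. Moreover, the corresponding MWUA only climbs: its average fitness never decreases.

\subsection{Our Contribution}

We show that the question is provably intractable. Any exponential-time computation can be encoded in a fitness matrix of polynomial size. The population reaches the global optimum if the computation accepts, and a much worse equilibrium if it rejects (Theorem~\ref{th:main}). The result concerns the exact dynamics of \cite{MP}, with no assumption of product distributions. It carries over to the Polynomial Weights and Hedge algorithms, to the replicator dynamics, and to one-locus diploid selection (Corollary~\ref{cor:mwu}).

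A long path to equilibrium does not by itself explain this. The set of common alleles holds only $n$ bits, which would suggest PSPACE-hardness at most. Our construction stores exponentially many bits in the \emph{rare} alleles, as digits of the logarithms of their frequency ratios. It has three parts.
\begin{itemize}
\item Two alleles with the same fitness against all common partners grow at the same rate, up to a summable error (Section~\ref{sec:dyn}). This lets us transfer a stored number with only an additive error, although the growth rates themselves are not known exactly.
\item Interests are identical, so whenever one stored number acts on another there is an equal reaction. We show that a machine with this restriction is still universal (Section~\ref{sec:machine}).
\item The machine must run in a cycle while fitness rises. We drive it with a clock that releases fitness in exponentially many small portions (Sections~\ref{sec:matrix} and~\ref{sec:conv}).
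\end{itemize}

\subsection{Related Work}

For two genes under the product distribution assumption, Mehta et al.~\cite{MPP} proved that convergence is generically to a pure equilibrium. Every orbit of the one-locus diploid equation converges~\cite{LA}. With three or more haploid loci, cycles and chaos are possible~\cite{Wei}. Our instances converge.

The closest hardness result we know is by Mehta et al.~\cite{MPPY}, who show that it is NP-hard to decide whether a diploid fitness matrix has a stable mixed equilibrium. This concerns the existence of equilibria, rather than the limit of a given population. Other hardness results use many loci~\cite{Kaz} or spatial structure~\cite{ICN}. Finding the particular solution reached by a given algorithm is PSPACE-complete for several local search problems~\cite{SY} and for the Lemke--Howson algorithm~\cite{GPS}. In general matrix games the replicator dynamics is Turing complete~\cite{AFP}, but that construction does not give identical interests.

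In two-player potential games, fictitious play and MWUA can take exponential time to converge~\cite{PPSC,APPS}. These bounds concern the running time of the dynamics, and do not preclude a fast way to predict its limit. We use their underlying mechanism: an action that has done badly for a long time is slow to return.

We borrow two further ideas. Driving a symmetric network by an exponentially long clock comes from the work of Orponen and \v{S}\'{\i}ma on Hopfield nets~\cite{Orp,SO}, where it yields polynomial-space computation. Encoding a stack in the digits of a real number follows Moore~\cite{Moo} and Siegelmann and Sontag~\cite{SS}.

\section{Definitions}

\subsection{Population dynamics}

There are two genes with $n$ alleles each. The genotype $\tup{i,j}$ has fitness $w_{ij}>0$, and the \emph{selection strength} of $W=(w_{ij})$ is $\max_{ij}|w_{ij}-1|$. A population is a distribution $P=(p_{ij})$, with marginals $x,y$ and average fitness $\overline w=\sum_{ij}p_{ij}w_{ij}$. Selection, and recombination at rate $r\in[0,1]$, are the maps
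\[
S(P)_{ij}=w_{ij}p_{ij}/\overline w,\qquad R(P)_{ij}=(1-r)p_{ij}+rx_iy_j .
\]
As in \cite{MP}, the \emph{SR dynamics} is $P^{t+1}=R(S(P^t))$ and the \emph{RS dynamics} is $P^{t+1}=S(R(P^t))$. A genotype \emph{takes over} if its frequency tends to $1$.

\subsection{Games and multiplicative updates}

In the identical interest game $W$, both players receive $w_{ij}$. A genotype is a \emph{strict equilibrium} if its fitness exceeds all other entries in its row and column. Following \cite{MP}, the \emph{quality} of $\tup{i,j}$ is $(w_{ij}-1)/(\max_{kl}w_{kl}-1)$.

Let $g_i=(Wy)_i$. The parameter-free Polynomial Weights (PW) algorithm multiplies $x_i$ by $g_i$ and normalizes. The $\epsilon$-PW algorithm uses the factor $1+\epsilon g_i$, and $\epsilon$-Hedge uses $(1+\epsilon)^{g_i}$. The replicator dynamics is $\dot x_i=x_i(g_i-x^\top Wy)$. In each case $y$ is updated simultaneously in the same way.

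From a product distribution, parameter-free PW is the SR dynamics with $r=1$. If $W$ is symmetric and $x=y$, it is also the \emph{diploid selection equation} $x_i'=x_i(Wx)_i/x^\top Wx$.

\subsection{The prediction problem}

EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$. We write $|\omega|$ for the length of a word $\omega$, and $a^+=\max(a,0)$ for a real number $a$.

\begin{theorem}\label{th:main}
Fix a language $\mathcal L\in\mathrm{EXPTIME}$ and $r_0\in(0,1]$. Given a word $\omega$, one can compute in polynomial time a symmetric rational fitness matrix $W$, with two distinguished alleles $Y$ and $N$, such that:
\begin{enumerate}
\item The selection strength is at most $2^{-|\omega|}$. The unique fittest genotype is $\tup{Y,Y}$, and $\tup{N,N}$ is a strict equilibrium of quality at most $2^{-|\omega|}$.
\item For every $r\in[r_0,1]$, under both SR and RS started from the uniform distribution, $\tup{Y,Y}$ takes over if $\omega\in\mathcal L$, and $\tup{N,N}$ takes over otherwise.
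\end{enumerate}
\end{theorem}

\section{Analysis of the SR and RS dynamics}\label{sec:dyn}

If $P^0$ is a product distribution then $R(P^0)=P^0$. Hence the SR state at time $t$ is obtained by applying $R$ to the RS state at time $t$, and the two have the same marginals. It therefore suffices to treat SR.

Let $W=\mathbf 1+\delta A$, where $\mathbf 1$ is the all-ones matrix, $A$ is symmetric, and $|A_{uv}|\le a$ with $a\ge1$. Let $P^0=x^0\otimes x^0$ have full support. Then $P^t$ is symmetric and $x^t=y^t$ for all $t$.

We measure time by $\tau=\delta t$. An integral $\int$ stands for $\delta$ times the sum over the generations in an interval, and $\Delta$ is the change over that interval. A \emph{rate} is the change in one generation divided by $\delta$. The growth rate of a positive quantity is the rate of its logarithm.

\begin{proposition}\label{prop:rates}
Suppose that $\delta a/r$ is below a small absolute const	ant. There is $\eta=O(\delta a^2/r^2)$ such that:
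\begin{enumerate}
\item[(a)] The growth rate of $x_u$ is within $\eta$ of $(Ax)_u-c_t$, where $c_t$ does not depend on $u$.
\item[(b)] Let $\phi=\sum_{j:A_{uj}\ne A_{vj}}x_j$. Over any interval, however long,
\[
\Big|\Delta\log\frac{x_u}{x_v}-\int\big((Ax)_u-(Ax)_v\big)\Big|\le\eta\Big(1+\int\phi\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa=\delta a$, $\pi_u(j)=p_{uj}/x_u$, and $f_u=\sum_jw_{uj}\pi_u(j)$. One step of SR gives
\begin{equation}\label{eq:step}
x_u'=x_uf_u/\overline w,\qquad \pi_u'(j)=(1-r)\,w_{uj}\pi_u(j)/f_u+rx_j' .
\end{equation}
The first identity is Proposition~1 of \cite{MP}. The ratio $\psi=\pi_u(j)/x_j$ starts at $1$ and satisfies $\psi'=r+(1-r)\psi(1+O(\kappa))$. Thus $\psi=1+O(\kappa/r)$ at all times. It follows that $f_u=1+\delta(Ax)_u+O(\kappa^2/r)$, which gives (a).

Let $e=\|\pi_u-\pi_v\|_1=O(\kappa/r)$. Then
\[
f_u-f_v=\delta\big((Ax)_u-(Ax)_v\big)+O(\kappa^2\phi/r+\kappa e).
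\]
In particular $|f_u-f_v|=O(\kappa\phi+\kappa e)$, so the same expansion holds for $\log(f_u/f_v)$.

The term $rx_j'$ in Eq.~\eqref{eq:step} is common to $u$ and $v$. Hence
\[
e'\le(1-r)(1+O(\kappa))e+O(\kappa\phi)\le(1-r/2)e+O(\kappa\phi).
\]
Summing over an interval gives $\sum e=O(\kappa/r^2)+O(\kappa/r)\sum\phi$. Now sum the expansion of $\log(f_u/f_v)$ to get (b).
\end{proof}

Part (a) is a standard weak selection estimate (cf.~\cite{Nag}). The point of (b) is that errors accumulate only through partners that tell $u$ and $v$ apart.

\section{Computing with symmetric interactions}\label{sec:machine}

Our population will hold numbers $d_1,\dots,d_L$ and \emph{read} them in cyclic order. Reading $d_j$ has the effect
\begin{equation}\label{eq:read}
d_i\leftarrow d_i+C_{ij}\,d_j^+\qquad\text{simultaneously for all }i,
\end{equation}
where $C$ is symmetric, $C_{ii}=-1$, and $C_{ij}\in\{-1,0,1\}$. We show that this suffices to simulate any Turing machine.

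It is convenient to write $d_i=\rho_i\cdot z$, where the vector $z$ has \emph{data} coordinates and \emph{auxiliary} coordinates. Let $J$ be diagonal, with $+1$ on the former and $-1$ on the latter. A \emph{root} is an integer vector $\rho$ with $\rho^\top J\rho=-1$. The \emph{step} $\rho$ is the map
\[
z\leftarrow z+(\rho\cdot z)^+J\rho .
\]
This gives Eq.~\eqref{eq:read} with $C_{ij}=\rho_i^\top J\rho_j$. A step \emph{with error $E$} may use any coefficient within $E$ of $(\rho\cdot z)^+$.

\begin{proposition}\label{prop:machine}
Fix a Turing machine that halts on all inputs. There are roots $\rho_1,\dots,\rho_L$ with all $\rho_i^\top J\rho_j\in\{-1,0,1\}$, two indices called the accepting and rejecting \emph{exits}, a power of two $B$, and a constant $K$, with the following property.

For every input $\omega$ one can compute in polynomial time a vector $z(\omega)$ with entries in $[-1,1]\cap B^{-|\omega|-1}\mathbb Z$. Start from $Uz(\omega)$ and apply the steps cyclically with error $E>0$, where $U\ge KB^{|\omega|}E$. Then within $O(T+1)$ steps, where $T$ is the running time on $\omega$, some exit $j$ is reached with $\rho_j\cdot z\ge U/2$. It is the accepting exit iff $\omega$ is accepted. At every earlier visit to an exit $j'$ we have $\rho_{j'}\cdot z\le-U/2$.
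\end{proposition}

\begin{proof}
\emph{Elementary operations.} The step $\rho$ followed by the step $-\rho$ is the linear map $z\leftarrow z+(\rho\cdot z)J\rho$. Call this a two-sided step. For an auxiliary coordinate $a$, the two-sided step $e_a$ sets $z_a=0$ and changes nothing else. Each occurrence of the operations below has its own auxiliary coordinates $a,b,c$, and begins by setting them to zero.

Denote the data coordinates by $X_0,\dots,X_m$, and let $\sigma,\sigma'\in\{\pm1\}$.
\begin{enumerate}
\item[(i)] The step $\sigma e_i+e_a+e_b$ doubles $X_i$ if $\sigma X_i>0$, and otherwise leaves it unchanged. Using (i) with both signs, we can double $X_i$ unconditionally.
\item[(ii)] The step in (i) leaves $z_a=-(\sigma X_i)^+$, in terms of the old $X_i$. Follow it by the two-sided step $e_j-\sigma'e_a+e_c$, where $j\ne i$. This replaces $X_j$ by $2X_j+\sigma'(\sigma X_i)^+$. Then apply (i) to $X_i$ with the sign $-\sigma$, and double all data coordinates other than $i,j$. The result is
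\[
X\leftarrow2X+\sigma'(\sigma X_i)^+e_j .
\]
\end{enumerate}
All these vectors are roots with entries in $\{-1,0,1\}$. Any two of them are equal up to sign, or share at most one nonzero coordinate. So all products $\rho_i^\top J\rho_j$ lie in $\{-1,0,1\}$.

\emph{Derived operations.} We use $X_0>0$ as a unit, and put $\xi_i=X_i/X_0$. We can double $\xi_i$, and we can halve it by doubling all other data coordinates. We can also replace $\xi_i$ by $\xi_i+\xi_i^+$, and add $\pm\frac12$ or $\pm\frac12\xi_i^+$ to $\xi_j$ for $j\neq i$.

By scaling and shifting before and after such additions, we can add $c$ or $c(\xi_i-c')^+$ to $\xi_j$, for any dyadic rationals $c,c'$. We can therefore perform
\begin{equation}\label{eq:add}
\xi_j\leftarrow\xi_j+h(\xi_i)\qquad(j\ne i)
\end{equation}
for any bounded continuous piecewise linear $h$ with finitely many pieces and dyadic breakpoints and coefficients.

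\emph{Encoding.} Replace the Turing machine by a machine with two tape stacks and a third stack, of height one, that holds the state. A rule inspects the three top symbols and replaces each by a word of length at most two. Bottom markers are never removed. Take the symbols to be distinct digits in $\{4,8,\dots,B-4\}$, and encode the stack $a_1a_2\cdots$, read from the top, by $\sum_ka_kB^{-k}$.

Let $\chi_a$ be the trapezoid function that equals $1$ on $[(a-1)/B,(a+2)/B]$ and $0$ outside $((a-2)/B,(a+3)/B)$. On numbers within $1/B$ of a code, it is exactly the indicator that the top symbol is $a$.

The coordinates $\xi$ are the three stacks, one flag for each rule (initially $0$), and two coordinates $\xi_Y,\xi_N$ (initially $-1$). Together with $X_0=1$ and zero auxiliary coordinates, this defines $z(\omega)$.

\emph{One round.} First, replace each flag $f$ by $f/32$ plus the three tests $\chi_a$ of its rule. As long as $|f|\le4$ beforehand, the applicable rule gets $f\ge23/8$, and all others get $f\le17/8$. Functions of $f$ that are constant below $9/4$ and above $11/4$ thus distinguish the two cases exactly.

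Next, each rule conditionally updates each stack. Replacing the top symbol by a word $w$ is the affine map $\xi\leftarrow B^{1-|w|}\xi+c$, with $c$ dyadic. A conditional addition is an instance of Eq.~\eqref{eq:add}. For a conditional doubling when $|\xi|<4B$, proceed as follows:
\begin{itemize}
\item add $4B$ if the condition holds, and $-4B$ if it does not;
\item apply $\xi\leftarrow\xi+\xi^+$;
\item add $-8B$ if the condition holds, and $4B$ if it does not.
\end{itemize}
For a conditional halving, halve and then double on the opposite condition.

Finally, add twice the test for the accepting state to $\xi_Y$, and twice the test for the rejecting state to $\xi_N$. Double all data coordinates enough times that the round multiplies $X_0$ by at least $4B$. Then apply (i) with $\sigma=1$ to $X_Y$ and to $X_N$. The last steps of these two operations are the exits. They have no effect while $\xi_Y,\xi_N<0$.

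\emph{Errors.} A round is a fixed sequence of Lipschitz maps, and its exact effect on $X$ does not depend on the auxiliary coordinates. So the errors in a round change $X$ by $O(E)$. By induction, in round $k\ge0$ we start with $X_0\ge(2B)^kU$ and bounded $\xi$, and we add an error $O(E(2B)^{-k}/U)$ to $\xi$.

As long as the stack errors are below $1/B$, all tests are exact. The flags then stay in $[-4,4]$, and their errors do not propagate to the other coordinates. Errors in $\xi_Y,\xi_N$ only add up. A stack error is multiplied by $B$ when the height falls by one, and divided by $B$ when it rises by one. The height after round $k$ is at most $|\omega|+k+2$. Hence every stack error is at most
\[
\sum_{k\ge0}B^{|\omega|+k+2}\,O\big(E(2B)^{-k}/U\big)=O(1/K).
\]
For large $K$ this closes the induction and proves the claim.
\end{proof}

\section{The fitness matrix}\label{sec:matrix}

Apply Proposition~\ref{prop:machine} to an exponential-time machine for $\mathcal L$. From now on, implied constants depend only on this machine. Let $H=2^{g+12}$. We choose $g=\mathrm{poly}(|\omega|)$ so that $2^{g-1}$ exceeds the bound on the number of steps, $H\ge B^{|\omega|+1}$, $H\ge1/r_0$, and $H$ exceeds a sufficiently large constant.

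\subsection{Alleles and payoffs}

The alleles are divided into $\nu=g+2$ \emph{niches}: the \emph{rings} $0,\dots,g$, and a \emph{primer} $\{\alpha,\beta\}$. Ring $0$ has positions $\mathbb Z_{8L}$, and each other ring has positions $\mathbb Z_8$. The \emph{parent} of ring $\ell<g$ is ring $\ell+1$. The parent of ring $g$ is the primer, both of whose alleles count as position $1$.

Position $8i-5$ of ring $0$ is called \emph{register} $i$, for $1\le i\le L$. It consists of two alleles $i^+,i^-$, and stores the number
\[
d_i=\log(x_{i^+}/x_{i^-}).
\]
Every other ring position is a single allele. Let $Y$ and $N$ be the alleles $i^+$ of the accepting and rejecting exits. The alleles at position $0$ of the rings are the \emph{start alleles}.

We define a symmetric integer matrix $M$. Unspecified entries are $0$.

\paragraph{Within a ring}
The entry is $0$ for equal or adjacent positions, and $-H$ otherwise. Entries between register alleles are an exception. For all $i,j$, including $i=j$, they are given by Table~\ref{tab:reg}, except that $M_{YY}=H^{13}$ and $M_{NN}=H^{12}$.

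\begin{table}[h]
\centering
\begin{tabular}{c|cc}$C_{ij}=-1$&$j^+$&$j^-$\\\hline$i^+$&0&1\\$i^-$&1&1\end{tabular}\qquad
\begin{tabular}{c|cc}$C_{ij}=0$&$j^+$&$j^-$\\\hline$i^+$&0&0\\$i^-$&0&0\end{tabular}\qquad
\begin{tabular}{c|cc}$C_{ij}=1$&$j^+$&$j^-$\\\hline$i^+$&1&0\\$i^-$&0&0\end{tabular}
\caption{\label{tab:reg}Entries between registers. The two rows differ by $C_{ij}$ against $j^+$, and agree against $j^-$.}
\end{table}

\paragraph{Between a ring and its parent}
The \emph{offset} of position $p$ in ring $\ell$, relative to position $p'$ in its parent, is $o\equiv p-2p'\pmod8$, taken in $\{-3,\dots,4\}$. The positions are \emph{compatible} if $p'$ is even and $o=0$, or if $p'$ is odd and $|o|\le2$. The entry is $b_\ell\,o$ for compatible positions and $-H$ otherwise, where $b_\ell=10(2^{\ell+1}-1)$.

\paragraph{The primer}
Set $M_{\alpha\alpha}=0$, $M_{\alpha\beta}=1$ and $M_{\beta\beta}=2$. For each ring allele $v$ that is not a start allele, subtract $G_v$ from $M_{\alpha v}$ and $M_{v\alpha}$. Here $G_{i^+}=H^{20}-H^{10}\rho_i\cdot z(\omega)$, and all other $G_v$ equal $H^{20}$.

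\paragraph{Fitness}
Let $A_{uv}=\nu(M_{uv}-H^4)$ if $u,v$ are in the same niche, and $A_{uv}=\nu M_{uv}$ otherwise. The fitness matrix is $\mathbf 1+\delta A$ with $\delta=H^{-100}$. We will only use that $\delta\le H^{-90}$. Since $|A_{uv}|\le H^{22}$, Proposition~\ref{prop:rates} applies with $\eta\le H^{-40}$.

Call $\hx_v=\nu x_v$ the \emph{weight} of $v$, and $-\log\hx_v$ its \emph{depth}. Let $F_u=\sum_vM_{uv}\hx_v$, and let $m(u)$ be the total weight of the niche of $u$. Then
\begin{equation}\label{eq:field}
(Ax)_u=F_u-H^4m(u).
\end{equation}

\paragraph{The uniform start}
Let $Q$ be $1000$ times the number of alleles defined so far. Replace $\alpha$ and $\beta$ by $Q/2$ identical copies each. Replace each start allele by enough identical copies that its niche has $Q$ members. The resulting matrix is $W$. It is computable in polynomial time and satisfies part~1 of Theorem~\ref{th:main}, since the quality of $\tup{N,N}$ is $(H^{12}-H^4)/(H^{13}-H^4)\le1/H$.

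Merging identical alleles commutes with $S$ and $R$, so we analyze the matrix before copying. Initially every niche has weight $1$, $\hx_\alpha=\hx_\beta=\frac12$, and the ring alleles other than the start alleles have total weight at most $1/1000$.

\subsection{The clock}

A \emph{configuration} selects one position in each ring. It is \emph{legal} if each selected position is compatible with that of its parent. A \emph{move} advances one ring by one position, from a legal configuration to a legal one.

\begin{lemma}\label{lem:clock}
From the all-zero configuration $\theta^0$ there is a unique maximal sequence of moves $\theta^0,\theta^1,\dots$. It has fewer than $H$ moves. It visits the registers in cyclic order, $2^{g-1}$ times in total, and each visit lasts for exactly one configuration. Each move increases the sum of the ring--parent entries by $10$.
\end{lemma}

\begin{proof}
In a legal configuration, a ring with an even parent is even. Let $e$ be the lowest ring with an odd parent. The rings below $e$ cannot move. The rings above $e$ are odd, and have offset $\pm1$.

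Ring $e$ can advance iff its offset is less than $2$. Indeed, if $e>0$ it passes from even to odd, which is compatible with its child. A ring above $e$ can advance iff its child has offset $2$, and this is possible only for ring $e+1$. So there is exactly one move, unless $e=g$ and its offset is $2$.

A move of ring $\ell$ raises its offset by $1$ and lowers that of its child, if any, by $2$. The gain is $b_\ell-2b_{\ell-1}=10$, where $b_{-1}=0$. Hence the sequence ends. At the end ring $g$ has moved four times, and all lower offsets are again $0$. So ring $\ell$ has moved $4\cdot2^{g-\ell}$ times.

A register is an odd position. When it is selected we have $e=0$ and offset $\pm1$, so the next move leaves it.
\end{proof}

Give weight $1$ to $\beta$ and to each position of $\theta^k$, and weight $0$ to everything else. A selected register may be split arbitrarily between its alleles. The \emph{advantage} of a ring allele $u$ outside $\theta^k$ is $F_u$ minus the average of $F$ in its niche. Since $8b_g<H/4$, the advantage is, up to an additive $1$,
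\begin{equation}\label{eq:adv}
\begin{cases}
10&\text{for the position entered by the next move,}\\
-10&\text{for a legal step backwards,}\\
0&\text{for the other registers, if $\theta^k$ contains a register,}\\
\text{at most }-3H/4&\text{in all other cases.}
\end{cases}
\end{equation}
The position entered by the move \emph{after} the next one falls under the last case. It is either two places ahead in its ring, or an advance that is not yet legal.

\section{Convergence and Equilibrium}\label{sec:conv}

We now show that the population follows the clock, and reads each register that it visits.

All times considered before the final takeover will be at most $\exp(H^2)$. Call an allele \emph{negligible} while its depth is at least $H^9$. Negligible alleles contribute $o(1)$ to all integrals below, even when multiplied by entries of $A$.

One generation changes each log-frequency by at most $H^{-60}$. We can therefore argue up to the first failure of a list of bounds, and show that they hold with room to spare.

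We will use two consequences of Eq.~\eqref{eq:field} and Proposition~\ref{prop:rates}(a).
\begin{enumerate}
\item[(R1)] The share of $u$ in its niche grows at rate $F_u-\overline F+o(1)$, where $\overline F$ is the average of $F$ in that niche.
\item[(R2)] Suppose that all niche weights lie in $[\frac12,2]$ and all averages $\overline F$ are $O(H)$. If the log-ratio of two niche weights exceeds $H^{-2}$, then it falls at rate at least $H^2/2-O(H)$. So the weights are $1+O(H^{-2})$ after one unit of time, and stay so.
\end{enumerate}

\subsection{Loading the input}

\begin{lemma}\label{lem:start}
At time $\tau_0=H$ all niche weights are $1+O(H^{-2})$, and all ring alleles other than the start alleles have depth $\Theta(H^{20})$. Moreover, there is $U=\Theta(H^{10})$ such that $d_i=U\rho_i\cdot z(\omega)+O(1)$ for all $i$.
\end{lemma}

\begin{proof}
Call $\alpha$, $\beta$ and the start alleles \emph{main} alleles. Consider times $\tau\le H^{-5}$, as long as their weights are within a factor $3/2$ of the initial ones. Every other allele $v$ then declines relative to its start allele at rate at least $G_v/4$. Thus $\hx_v(\tau)\le\frac32\hx_v(0)e^{-G_v\tau/4}$, and $\int\sum_vG_v\hx_v\le1/100$.

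It follows that log-ratios among main alleles change by at most $1/100+O(1/H)$. So the assumed bounds persist until time $H^{-5}$. By then all other alleles have depth at least $H^{15}/5$.

Until $\tau_0$ their shares grow at rate at most $O(H)$, so they remain negligible and (R2) applies. During this time $\log(x_\beta/x_\alpha)$ increases at a rate between $1/2$ and $2$. Hence $I=\int_0^{\tau_0}\hx_\alpha=\Theta(1)$.

Comparing $v$ with its start allele by Proposition~\ref{prop:rates}(b), its depth at $\tau_0$ is $G_vI+O(H^2)$. Comparing $i^+$ with $i^-$, we get $d_i=(G_{i^-}-G_{i^+})I+O(1)$. Here we used that each register allele has $\int\hx_v=O(H^{-20})$, which also covers the entries $M_{YY}$ and $M_{NN}$. Take $U=H^{10}I$.
\end{proof}

We always have $F_\beta-F_\alpha\ge m(\alpha)$. So, while the niche weights stay near $1$, we have $\hx_\alpha=O(e^{-\tau/2})$. After $\tau_0$, therefore, $\alpha$ too contributes $o(1)$ to all rates and integrals, and we omit it.

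\subsection{Following the clock}

Let $D_k=3^kH^{15}$. We say that the population is \emph{ready for stage $k$} at time $\tau_k$ if:
\begin{enumerate}
\item[(A)] All niche weights are $1+O(H^{-2})$, as in (R2). If $k>0$, the position just vacated has weight at most $H^{-2}$.
\item[(B)] All other ring alleles outside $\theta^k$ have depth at least $D_k$. The depth is at least $20D_k$ for the position to be entered next. If $\theta^k$ contains a register, it is also at least $20D_k$ for the other registers.
\item[(C)] We have $|d_i|\le3^kH^{11}$ for all $i$, and $\tau_k\le H^{21+2k}$. All ring alleles have depth $O(H^{20}+H\tau_k)$.
\end{enumerate}
By Lemma~\ref{lem:start}, the population is ready for stage $0$ at $\tau_0$. Since $k<H$, condition (C) gives the time bound $\exp(H^2)$ announced above.

\begin{proposition}\label{prop:stage}
Suppose that the population is ready for stage $k$ at $\tau_k$, and that $\theta^k$ is not the last configuration. Suppose also that any exit register $j$ in $\theta^{k-1}$, $\theta^k$ or $\theta^{k+1}$ has $d_j(\tau_k)\le-2H^9$. Then the population is ready for stage $k+1$ at some time $\tau_{k+1}$, and for all $i$,
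\[
d_i(\tau_{k+1})=d_i(\tau_k)+O(H^2)+
\begin{cases}
C_{ij}\,d_j(\tau_k)^+&\text{if $\theta^k$ contains register $j$,}\\
0&\text{if $\theta^k$ contains no register.}
\end{cases}
\]
\end{proposition}

\begin{proof}
We work under the following bounds: the niche weights are $1+O(H^{-2})$; the vacated position has weight at most $2H^{-2}$; and $Y$, $N$ and all ring alleles outside $\theta^{k-1},\theta^k,\theta^{k+1}$ are negligible. The first bound persists by (R2). The estimates below show that the others persist too.

\emph{Waiting.} This period lasts until the entering position reaches weight $H^{-2}$. Throughout it, by (R1), the shares of the ring alleles outside $\theta^k$ grow at the rates in Eq.~\eqref{eq:adv}, up to an additive $2$. In particular, the entering position grows at a rate in $[8,12]$. So the period lasts at least $D_k$, and at most $O(H^{20}+H\tau_k)$.

The vacated position declines at rate at least $8$. Both it and the entering position have integrated weight $O(H^{-2})$. Alleles in the second and fourth cases of Eq.~\eqref{eq:adv} decline throughout. They end with depth at least $7D_k$ and $HD_k/2$, respectively.

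Apart from $\alpha$, only alleles of the form $j^+$ distinguish $i^+$ from $i^-$. If $\theta^k$ contains no register, then Proposition~\ref{prop:rates}(b) shows that each $d_i$ changes by $O(1)$ while waiting.

\emph{The other registers stay rare.} Suppose now that $\theta^k$ contains register $j$. Let $u$ be an allele of another register. It agrees with $j^-$ against all other niches, since all registers have the same position modulo $8$. Against $j^+$ and $j^-$, its entries either equal those of $j^-$ or are smaller by $1$. In the latter case the loss outweighs the error term of Proposition~\ref{prop:rates}(b). All remaining partners contribute $O(1)$.

So $\log(x_u/x_{j^-})$ increases by at most $O(1)$. The depth of $j^-$ at $\tau_k$ is at most $|d_j|+O(1)$. By (B) and (C), the depth of $u$ therefore stays above $19D_k$.

\emph{The transfer.} Let $\tau^*\ge\tau_k$ be the first time at which $d_j\le0$. Before $\tau^*$ we have $\hx_{j^+}\ge1/3$, so $d_j$ falls at rate at least $1/4$. By (C), $\tau^*$ occurs within the waiting period. Since $\hx_{j^-}\le2e^{-d_j}$, we also have $\int_{\tau_k}^{\tau^*}\hx_{j^-}=O(1)$.

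By Proposition~\ref{prop:rates}(b), any two register alleles with the same entry against $j^+$ thus keep their log-ratio on $[\tau_k,\tau^*]$, up to $O(1)$. Table~\ref{tab:reg} gives the following matches:
\begin{itemize}
\item if $C_{ij}=-1$, then $i^+$ matches $j^+$ and $i^-$ matches $j^-$;
\item if $C_{ij}=1$, then $i^+$ matches $j^-$ and $i^-$ matches $j^+$;
\item if $C_{ij}=0$, then $i^+$ matches $i^-$.
\end{itemize}
In every case,
\[
\Delta d_i=-C_{ij}\,\Delta d_j+O(1)=C_{ij}\,d_j(\tau_k)^++O(1).
\]

\emph{After the transfer.} For the rest of the waiting period let $V(\tau)=\int_{\tau^*}^\tau\hx_{j^+}$. Proposition~\ref{prop:rates}(b) gives $d_j\le-V/2+O(1)$, so $\hx_{j^+}=O(e^{-V/2})$. Thus $e^{V/2}$ increases at rate $O(1)$, and $V=O(\log\tau)=O(H^2)$. By the same proposition, each $d_i$ changes by only $O(H^2)$ after $\tau^*$.

\emph{Switching.} At the end of the waiting period, all ring alleles outside $\theta^k$ and $\theta^{k+1}$ have depth at least $7D_k$. The entries within and between the old and new positions lie in $\{0,1\}$. We may ignore $M_{YY}$ and $M_{NN}$, as $Y,N$ are negligible. The ratio of the new position to the old one therefore grows at rate at least $8$, whatever their proportions.

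Let $\tau_{k+1}$ be the first time at which the old position has weight at most $H^{-2}$. Switching takes time $O(\log H)$. It changes every ring allele's depth, and every $d_i$, by $O(H\log H)$. This proves the formula for $d_i(\tau_{k+1})$.

\emph{The remaining bounds.} An exit register outside $\theta^{k-1},\theta^k,\theta^{k+1}$ remains negligible by the depth estimates. An exit register $j$ in one of them starts with $d_j\le-2H^9$. In that case $\theta^k$ contains no other register, so $d_j$ moves by only $O(H^2)$ during the stage. Hence $j^+$ remains negligible, and all our working bounds persist.

Condition (A) at $\tau_{k+1}$ is now clear. Condition (C) follows from the formula for $d_i$, the bound on the duration, and the fact that shares in the rings change at rate $O(H)$. For (B), all the relevant depths exceed $6D_k\ge D_{k+1}$. The position to be entered next was in the last case of Eq.~\eqref{eq:adv}, so its depth exceeds $HD_k/3\ge20D_{k+1}$. If $\theta^{k+1}$ contains a register, then $\theta^k$ does not, and the same bound holds for the other registers.
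\end{proof}

\subsection{Takeover}

\begin{lemma}\label{lem:exit}
Suppose that the population is ready for stage $k$, and that $\theta^{k+1}$ contains an exit register $j$ with $d_j(\tau_k)\ge2H^9$. Let $Z=j^+\in\{Y,N\}$. Then $\tup{Z,Z}$ takes over.
\end{lemma}

\begin{proof}
Let $\Omega=M_{ZZ}\ge H^{12}$, and let $Z'$ be the other allele in $\{Y,N\}$. While $\hx_Z\le H^6/\Omega$, the entry $\Omega$ adds $O(\Omega\hx_Z^2)=O(1)$ to $\overline F$ in ring $0$, so (R2) still applies. It affects no $F_u$ other than $F_Z$, which it increases.

Relative to the positions of $\theta^k$, the rates of the waiting period are thus unchanged, except that $Z$ grows faster. Also $d_j$ falls by at most $O(1)$, so $j^-$ stays negligible. Hence $\hx_Z$ reaches $H^6/\Omega$. At that time $x_\alpha/x_Z$ and $x_{Z'}/x_Z$ are below $H^{-30}$.

Whenever these three conditions hold, and regardless of the niche weights,
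\begin{align*}
(Ax)_Z&\ge\Omega\hx_Z-H^{21}\hx_\alpha-2\nu H^4\ge\Omega\hx_Z/2,\\
(Ax)_u&\le\nu H+H^{13}\hx_{Z'}\le\Omega\hx_Z/4\qquad(u\ne Z).
\end{align*}
By Proposition~\ref{prop:rates}(a), every ratio $x_u/x_Z$ then declines at rate at least $1$. So the three conditions persist, and $x_Z=y_Z\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part~1 was checked in Section~\ref{sec:matrix}. For part~2, start from Lemma~\ref{lem:start} and put $z=Uz(\omega)$. Whenever a stage $k$ has register $j$ in $\theta^k$, add $d_j(\tau_k)^+J\rho_j$ to $z$.

As long as Proposition~\ref{prop:stage} applies, each difference $d_i-\rho_i\cdot z$ changes by $O(H^2)$ per stage. There are fewer than $H$ stages, so
\[
d_i=\rho_i\cdot z+O(H^3)
\]
at the start of every stage. Thus $z$ performs the steps $\rho_1,\dots,\rho_L$ cyclically, with error $E=O(H^3)$. Since $U=\Theta(H^{10})$ and $B^{|\omega|}\le H$, Proposition~\ref{prop:machine} applies.

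Until the machine halts, each exit $j$ is approached with $d_j\le-U/3$. This is the hypothesis of Proposition~\ref{prop:stage}, for the stage of the visit and for the two adjacent stages. So the induction continues. By Lemma~\ref{lem:clock} and the choice of $g$, the clock does not run out. When the machine halts, the correct exit is approached with $d_j\ge U/3$, and Lemma~\ref{lem:exit} completes the proof.
\end{proof}

\begin{corollary}\label{cor:mwu}
Theorem~\ref{th:main} also holds for parameter-free PW, for $\epsilon$-PW and $\epsilon$-Hedge with any fixed $\epsilon>0$, for the replicator dynamics, and for the diploid selection equation.
\end{corollary}

\begin{proof}
Parameter-free PW and the diploid equation are the case $r=1$. The $\epsilon$-PW algorithm is the same case with $\delta\epsilon/(1+\epsilon)$ in place of $\delta$. Hedge satisfies Proposition~\ref{prop:rates} with $\eta=0$ and with $\delta\ln(1+\epsilon)$ in place of $\delta$, which is at most $H^{-90}$ for large $H$. The replicator dynamics satisfies it with $\eta=0$ and ordinary integrals. The proof used the dynamics only through that proposition.
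\end{proof}

\begin{corollary}\label{cor:time}
Fix SR or RS with $r>0$, or any dynamics in Corollary~\ref{cor:mwu}. There is $c>0$ such that no algorithm running in time $O(2^{b^c})$ on $b$-bit inputs decides whether the fittest genotype takes over from the uniform distribution. This holds even under the promise that some strict equilibrium takes over.
\end{corollary}

\begin{proof}
By the time hierarchy theorem~\cite{HS}, some $\mathcal L\in\mathrm{EXPTIME}$ is not decidable in time $O(2^{|\omega|})$. Apply the reduction to $\mathcal L$. Its output has $b=|\omega|^{O(1)}$ bits.
\end{proof}

\section{Discussion}

\paragraph{Is there a quantity that evolution maximizes?}
Suppose that we assign a score to each genotype, computable from $W$ in polynomial time. The score might combine fitness, mixability, risk dominance, or any other efficiently computable feature of the matrix. By Corollary~\ref{cor:time}, the genotype that takes over cannot always be the unique one with the highest score, since we could compute all $n^2$ scores. For $r=0$ such a score exists, namely fitness.

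This sharpens the critique in \cite{MP}. The regret bounds do not identify the equilibrium that is selected, and no efficiently computable refinement of them can. Even telling quality $1$ from quality near $0$ is intractable.

\paragraph{How far does the result reach?}
It is a worst-case statement about the infinite population model. Our instances take doubly exponential time and rely on extremely rare alleles, so they do not describe a realistic population. They also use exact equalities between fitness values, and symmetry between the two genes. In the diploid model this symmetry is automatic. We make no claim about random or noisy matrices.

\paragraph{Is prediction in EXPTIME?}
We prove only a lower bound. Direct simulation does not give a matching upper bound, because of the time that convergence can take. The exact complexity remains open, as does the case of matrices whose entries have few bits.

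\paragraph{Conclusions}
Two recombining genes under constant weak selection can carry out any exponential-time computation, and report the answer through the genotype that takes over. The same holds for two players who use MWUA and have identical interests. In these games a pure equilibrium is found by inspection, but finding the one that the dynamics selects provably requires more than polynomial time.

\begin{thebibliography}{99}\small
\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris and T.~Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
\bibitem{AFP} G.~Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. In \emph{EC}, 2023.
\bibitem{CLPV} E.~Chastain, A.~Livnat, C.~Papadimitriou and U.~Vazirani. Algorithms, games, and evolution. \emph{PNAS} 111, 2014.
\bibitem{GPS} P.~Goldberg, C.~Papadimitriou and R.~Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. In \emph{FOCS}, 2011.
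\bibitem{HS} J.~Hartmanis and R.~Stearns. On the computational complexity of algorithms. \emph{Trans. AMS} 117, 1965.
\bibitem{ICN} R.~Ibsen-Jensen, K.~Chatterjee and M.~Nowak. Computational complexity of ecological and evolutionary spatial dynamics. \emph{PNAS} 112, 2015.
\bibitem{Kaz} A.~Kaznatcheev. Computational complexity as an ultimate constraint on evolution. \emph{Genetics} 212, 2019.
\bibitem{LPDF} A.~Livnat, C.~Papadimitriou, J.~Dushoff and M.~Feldman. A mixability theory for the role of sex in evolution. \emph{PNAS} 105, 2008.
\bibitem{LA} V.~Losert and E.~Akin. Dynamics of games and genes: discrete versus continuous time. \emph{J. Math. Biology} 17, 1983.
\bibitem{MPP} R.~Mehta, I.~Panageas and G.~Piliouras. Natural selection as an inhibitor of genetic diversity. In \emph{ITCS}, 2015. arXiv:1408.6270.
\bibitem{MPPY} R.~Mehta, I.~Panageas, G.~Piliouras and S.~Yazdanbod. The complexity of genetic diversity. arXiv:1411.6322, 2014.
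\bibitem{MP} R.~Meir and D.~Parkes. On sex, evolution, and the multiplicative weights update algorithm. In \emph{AAMAS}, 2015. arXiv:1502.05056.
\bibitem{Moo} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64, 1990.
\bibitem{Nag} T.~Nagylaki. The evolution of multilocus systems under weak selection. \emph{Genetics} 134, 1993.
\bibitem{Orp} P.~Orponen. The computational power of discrete Hopfield nets with hidden units. \emph{Neural Computation} 8, 1996.
\bibitem{PPSC} I.~Panageas, N.~Patris, S.~Skoulakis and V.~Cevher. Exponential lower bounds for fictitious play in potential games. In \emph{NeurIPS}, 2023.
\bibitem{SY} A.~Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.} 20, 1991.
\bibitem{SS} H.~Siegelmann and E.~Sontag. On the computational power of neural nets. \emph{JCSS} 50, 1995.
\bibitem{SO} J.~\v{S}\'{\i}ma and P.~Orponen. Continuous-time symmetric Hopfield nets are computationally universal. \emph{Neural Computation} 15, 2003.
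\bibitem{Wei} D.~Weissman. Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. arXiv:2612.27555, 2026.
\end{thebibliography}
\end{document}
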